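# FACTORIAL LOWER BOUNDS FOR BRANCHING BY TRIANGULATION IN REVERSED GEOMETRIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## I. INTRODUCTION

A reversed geometric program fails to be convex in the logarithms of its variables because of constraints $u_1(t)+\dots+u_n(t)\ge1$, where the $u_j$ are monomials. Gochet and Smeers [5] treat such a constraint by branching on subsimplices of the simplex $\sum u_j=1$ and solving a convex approximation for each. Their subsimplices overlap, and they conclude by suggesting that a subdivision without overlap would be particularly valuable.

It is shown here that the usual ways of removing the overlap have a factorial cost. Suppose that each branching replaces a subsimplex by a triangulation of it, and that the approximations are convex in $\log u$. Then cutting off a single point requires at least
$$\tfrac12\,n!\,(2q/n)^{n/2}$$
pendant nodes. With radial subdivisions, which include bisection and $\omega$-subdivision, it requires at least $n!\,q^n$. The number $q\in(0,1)$ measures on a logarithmic scale how far the point lies above the initial lower bounds on the terms. It tends to 1 as these bounds tend to 0. The results hold for every program in which such a point must be cut off, and for all rules of selecting nodes and branching points.

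For $q$ bounded away from 0, both estimates are sharp up to a factor exponential in $n$. On an explicit program, one overlapping branching with $n$ successors closes the gap, if the bounds of Passy are added as in [5, section VI.2]. With the same approximations and small enough initial lower bounds, the best radial tree has exactly $n!$ pendant nodes.

Overlap has been found useful before. G.-Tóth, Hendrix, Casado and García [3] showed that an overlapping regular refinement may generate fewer simplices than longest edge bisection. The closest lower bounds concern triangulations of the cube. There Hadamard's inequality gives the order $\sqrt{n!}$ up to exponential factors, and Smith [9] and Glazyrin [4] improved these factors. Bliss and Su [1] handle extra vertices by moving each one within the smallest face containing it. We borrow both ideas.

As Bliss and Su point out, their argument needs the simplices to meet face to face. The pendant subsimplices of a branch and bound tree generally do not. The new step is a labelling that depends on the history of a node, with a determinant estimate that loses nothing as the depth grows. The tree structure is essential: section VI constructs a non-overlapping subdivision into at most $4^{n-1}$ simplices which, for large $n$, no sequence of triangulations can produce.

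## II. PROGRAMS, TREES AND APPROXIMATIONS

Throughout, $n\ge2$, the $e_j$ are the unit vectors of $\mathbb R^n$, and $|v|$ is the sum of the coordinates of a vector $v\ge0$. We write
$$\Delta=\{x\ge0:\ |x|=1\},\qquad Q(a)=\{u\in\Delta:\ u\ge a\}.$$

**Program (R):** minimize $g_0(t)$ subject to $t\in C$ and $|u(t)|\ge1$.

Here $g_0$ is a posynomial and $u(t)$ is a vector of $n$ monomials. The set $C$ is given by ordinary posynomial constraints and by positive lower and upper bounds on the variables. We assume that (R) is feasible. Additional reversed constraints are discussed in section VI.

As in [5], a vector $\varepsilon>0$ with $|\varepsilon|<1$ is given such that $u(t)\ge\varepsilon$ on $C$. We identify $Q(\varepsilon)$ with $\Delta$ through
$$u=\varepsilon+(1-|\varepsilon|)\,x .$$
A *subsimplex* is a simplex of dimension $n-1$ contained in $Q(\varepsilon)$.

A *tree* is a finite rooted tree of subsimplices with root $Q(\varepsilon)$, in which each node that is not pendant is the union of its successors. We consider three kinds.

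1. In an *overlapping tree*, the kind used in [5], a node $Q(a)$ is branched at a relatively interior point $w$. Its successors are the $n$ sets $Q(a+(w_i-a_i)e_i)$.

2. In a *triangulating tree*, the successors of each node form a triangulation of it. That is, two successors of the same node meet in a common proper face or not at all. The number of successors and the positions of new vertices are arbitrary. Successors of different nodes need not fit together.

3. In a *radial tree*, a node $S$ is branched at a point $w\in S$ other than a vertex. Each successor is obtained by substituting $w$ for one vertex of the smallest face containing $w$ (see [6]). Radial trees are triangulating.

As in [5, lemma 2], a node $S$ stands for the region $S+\mathbb R^n_+$. An *approximation* for $S$ is any set $A(S)$ of positive vectors which contains this region and is convex in the variables $\log u_j$. Examples are the one-term constraints of [5] with nonnegative exponents, Passy's bounds $u\ge a$ when $S\subseteq Q(a)$, and intersections of these.

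The subprogram of $S$ minimizes $g_0(t)$ subject to $t\in C$ and $u(t)\in A(S)$. The *bound* of a tree is the least infimum among its pendant subprograms. It does not exceed the optimal value of (R), since every feasible $u(t)$ dominates a point of $Q(\varepsilon)$.

## III. LABELLING OF THE VERTICES

Let $S$ have vertices $u^1,\dots,u^n$, with coordinates $x^1,\dots,x^n$ in $\Delta$. For $\beta\in\Delta$ put
$$b_j(\beta)=\sum_{k:\ x^k_j>0}\beta_k .$$
Given positive numbers $q_1,\dots,q_n$, we consider the following condition on $S$:
$$\text{for every }\beta\in\Delta\text{ there is an index }j\text{ with }b_j(\beta)\ge q_j.\tag{1}$$
It depends only on which vertices lie on which facets of the root.

**Lemma 1:** Let $\varepsilon_j<p_j<1$ for all $j$, and put
$$q_j=\frac{\log(p_j/\varepsilon_j)}{\log(1/\varepsilon_j)}.\tag{2}$$
If some approximation $A(S)$ does not contain $p$, then $S$ satisfies (1).

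**Proof:** Suppose that $b_j(\beta)<q_j$ for some $\beta$ and all $j$. Let $m_j=\prod_k(u^k_j)^{\beta_k}$. We have $u^k_j=\varepsilon_j$ when $x^k_j=0$, and $u^k_j\le1$ always. Therefore
$$m_j\le\varepsilon_j^{\,1-b_j(\beta)}\le\varepsilon_j^{\,1-q_j}=p_j .$$
For each $k$, the point with coordinates $u^k_jp_j/m_j$ dominates $u^k$ and so lies in $A(S)$. The geometric mean of these $n$ points with weights $\beta$ is $p$. Convexity in $\log u$ gives $p\in A(S)$, a contradiction. Q.E.D.

Now consider a triangulating tree. In every node we give each vertex a nonzero, nonnegative integer vector as its *label*.

The vertex $x=e_i$ of the root has label $e_i$. Suppose that the vertices of a node $S$ have labels $y^1,\dots,y^n$, and let $w$ be a vertex of a successor. Let $I(w)$ be the set of indices at which the barycentric coordinates of $w$ with respect to $S$ are positive. The label of $w$ in that successor is
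$$y(w)=\sum_{i\in I(w)}y^i .$$
For a bisection this is the mediant rule of Farey sequences. The same point may receive different labels in different nodes.

By induction, a vertex $x$ with label $y$ satisfies
$$x_j>0\ \Longrightarrow\ y_j\ge1.\tag{3}$$
Let $Y_S$ be the matrix whose columns are the labels in $S$. It may be singular.

**Lemma 2:** The cones $Y_S\mathbb R^n_+$ of the pendant nodes of a triangulating tree cover $\mathbb R^n_+$.

**Proof:** The cone of the root is $\mathbb R^n_+$. It suffices to show that the cone of any branched node $S$ is covered by those of its successors.

Identify $S$ with $\Delta$ by its own barycentric coordinates. Send each vertex $w$ of the triangulation to the barycenter of $\{e_i: i\in I(w)\}$, and extend affinely on each successor. The successors meet face to face, so this defines a continuous map $\Delta\to\Delta$. It sends every face of $\Delta$ into itself. By a standard consequence of Sperner's lemma, such a map is onto.

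Thus the cones generated by the vectors $\sum_{i\in I(w)}e_i$, one cone for each successor, cover $\mathbb R^n_+$. Applying the linear map $Y_S$ proves the claim. Q.E.D.

**Lemma 3:** (i) In a radial tree, $|\det Y_S|=1$ at every node.

(ii) Let $s$ be a linear form with positive coefficients. In a triangulating tree, the quantity
$$\frac{|\det Y_S|}{\prod_k s(y^k)^{1/2}}$$
does not increase from a node to a successor.

**Proof:** A radial branching adds some columns of $Y_S$ to another column. This proves (i).

For (ii), let $S'$ be a successor of $S$. Then $Y_{S'}=Y_SB$ for a matrix $B$ with entries 0 and 1. Let $s_i$ and $s'_k$ be the values of $s$ on the labels of $S$ and $S'$. We have
$$s'_k=\sum_iB_{ik}s_i=\sum_iB_{ik}^2s_i .$$
Hence every column of the matrix with entries $B_{ik}(s_i/s'_k)^{1/2}$ has Euclidean length 1. Hadamard's inequality gives
$$|\det B|\le\prod_k(s'_k)^{1/2}\Big/\prod_is_i^{1/2},$$
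and (ii) follows. Q.E.D.

## IV. LOWER BOUNDS

**Theorem 1:** Let $q_1,\dots,q_n>0$ have geometric mean $q$. Suppose that a triangulating tree has $N$ pendant nodes, all satisfying (1). Then
$$N\ge\tfrac12\,n!\,(2q/n)^{n/2}.\tag{4}$$
If the tree is radial, then
$$N\ge n!\,q^n.\tag{5}$$

**Proof:** Let $Z=\prod_j[0,q_j]$, a box of volume $q^n$. Take a pendant node $S$ and a point $z=Y_S\gamma\in Z$ with $\gamma\ge0$, $\gamma\neq0$. Apply (1) to $\beta=\gamma/|\gamma|$. By (3), the resulting index $j$ satisfies
$$q_j\le b_j(\beta)\le\sum_k\beta_ky^k_j=\frac{z_j}{|\gamma|}\le\frac{q_j}{|\gamma|}.$$
Consequently
$$|\gamma|\le1.\tag{6}$$
The cone of $S$ therefore meets $Z$ in a set of volume at most $|\det Y_S|/n!$. Lemmas 2 and 3(i) now give (5).

For (4), put $s(z)=\sum_jz_j/q_j$ and $Z'=\{z\in Z: s(z)\le n/2\}$. By central symmetry, $Z'$ has volume $q^n/2$. Write $s_k=s(y^k)$. If $z=Y_S\gamma\in Z'$, then (6) and the Cauchy–Schwarz inequality yield
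$$\sum_k\gamma_ks_k^{1/2}\le\Big(|\gamma|\sum_k\gamma_ks_k\Big)^{1/2}\le s(z)^{1/2}\le(n/2)^{1/2}.$$
So the cone of $S$ meets $Z'$ in a set of volume at most
$$\frac{|\det Y_S|}{\prod_ks_k^{1/2}}\cdot\frac{(n/2)^{n/2}}{n!}.$$
By lemma 3(ii), the first factor is at most its value at the root, which is $q^{n/2}$. Lemma 2 gives
$$\frac{q^n}{2}\le N\,\frac{(qn/2)^{n/2}}{n!},$$
which is (4). Q.E.D.

**Theorem 2:** Consider any program (R) and any $\bar t\in C$ with $p=u(\bar t)>\varepsilon$. Define $q_j$ by (2), and let $q$ be their geometric mean. Whatever approximations are used, a triangulating tree whose bound exceeds $g_0(\bar t)$ satisfies (4). If it is radial, it satisfies (5).

**Proof:** The value $g_0(\bar t)$ is below the optimum, so $\bar t$ is infeasible and $|p|<1$. No pendant approximation contains $p$, since its subprogram would then have value at most $g_0(\bar t)$. Apply lemma 1 and theorem 1. Q.E.D.

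**Remark 1:** The initial lower bounds need not be very small. If $\varepsilon_j\le p_j^2$ for all $j$, then $q\ge\frac12$. If only $\varepsilon_j\le p_j/2$ and $p_j\ge n^{-c}$ for a constant $c$, then $q\ge1/(1+c\log_2n)$. Even then, (4) and (5) give $n^{n/2-o(n)}$ and $n^{n-o(n)}$.

**Remark 2:** One overlapping branching cuts off any $p>\varepsilon$ with $|p|<1$. Branch at a point $w>p$ of $Q(\varepsilon)$. In the $i$th successor, Passy's bound $u_i\ge w_i$ excludes $p$.

## V. UPPER BOUNDS

Let $0<\delta<1$. We say that a tree *solves (R) to tolerance $\delta$* if a pendant subprogram of least value has an optimal solution with $|u(t)|\ge1-\delta$. This solution lies in $C$, and its objective value is at most the optimum of (R).

Fix an integer $M\ge1$ and put
$$L=M+n-1,\qquad K=\binom{M+n}{n}.$$
Call a subsimplex *$M$-fine* if $x\ge c$ on it for some vector $c\ge0$ with $|c|\ge M/L$. Passy's bounds then force $|u|\ge M/L$.

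For $M=\lceil(n-1)/\delta\rceil$, a tree with $M$-fine pendant nodes therefore solves (R) to tolerance $\delta$. In this case $M\le n/\delta$, so that
$$K\le\big(e(1+1/\delta)\big)^n.$$

We need small triangulations of cubes. Heights in general position on the vertices of a polytope define a triangulation, by projection of the lower faces of the lifted convex hull. Its restriction to a face depends only on the heights on that face [2]. The bound $O(0.816^dd!)$ of Orden and Santos [8] for the $d$-cube is too large for our purpose, so we prove an auxiliary estimate. The calculation is modelled on the classical count of the cells of a Poisson–Delaunay triangulation, and we claim no priority for it.

**Lemma 4:** Give the vertices of $[0,1]^d$ independent heights $h_v$ with $\Pr(h_v>r)=\exp(-e^r)$. The expected number of $d$-simplices in the resulting triangulation is at most $\pi^d\sqrt{(d+1)!}\,/(d+1)$.

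**Proof:** The heights are almost surely in general position. For vertices $v_0,\dots,v_d$, let $D(v_0,\dots,v_d)$ be the absolute determinant of the vectors $(1,v_i)$. When $D\ne0$, these vertices span a cell exactly if the affine function $\tau+\theta\cdot v$ interpolating their heights lies below all other heights.

Change variables from the $d+1$ heights to $(\tau,\theta)$. The Jacobian is $D$. With $W(\theta)=\sum_{v\in\{0,1\}^d}e^{\theta\cdot v}$, the probability of the cell is
$$\iint D\prod_{i=0}^de^{\tau+\theta\cdot v_i}\,\exp\big(-e^\tau W(\theta)\big)\,d\tau\,d\theta
=d!\int_{\mathbb R^d}D\prod_{i=0}^d\frac{e^{\theta\cdot v_i}}{W(\theta)}\,d\theta .$$
Let $X_0,\dots,X_d$ be independent, each with law $e^{\theta\cdot v}/W(\theta)$. Summing over unordered sets of vertices, we find that the expected number of cells is
$$\frac1{d+1}\int_{\mathbb R^d}\mathbb E\,D(X_0,\dots,X_d)\,d\theta .$$

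The coordinates of $X_0$ are independent, with variances $(2\cosh(\theta_j/2))^{-2}$. The Cauchy–Binet formula gives
$$\mathbb E\,D^2=(d+1)!\,\det\mathbb E\big[(1,X_0)(1,X_0)^T\big]=(d+1)!\prod_j\big(2\cosh(\theta_j/2)\big)^{-2}.$$
The lemma follows from $\mathbb ED\le(\mathbb ED^2)^{1/2}$ and $\int_{\mathbb R}dr/(2\cosh(r/2))=\pi$. Q.E.D.

**Theorem 3:** There are trees of the following kinds whose pendant nodes are all $M$-fine:

(a) an overlapping tree in which at most $K$ distinct subsimplices occur;

(b) a triangulating tree with at most $\binom{M+n-2}{n-1}\pi^{n-1}\sqrt{n!}\le K\pi^{n-1}\sqrt{n!}$ pendant nodes;

(c) a radial tree with at most $2^{n-1}K\,n!$ pendant nodes.

**Proof:** (a) Every node will have the form $\{x\in\Delta:x\ge k/L\}$, with $k\ge0$ an integer vector and $|k|\le M$. There are $K$ such vectors, and the root has $k=0$.

If $|k|<M$, then $L-|k|\ge n$. Choose positive integers $m_i$ with sum $L-|k|$, and branch at $(k+m)/L$. The successors correspond to the vectors $k+m_ie_i$, and $1\le m_i\le M-|k|$. The process ends with $|k|=M$ at every pendant node.

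(b) For integer vectors $k\ge0$ with $|k|=M-1$ and for $j=1,\dots,n$, let
$$F(k,j)=\{z:\ k_i\le z_i\le k_i+1\text{ for all }i,\ \ z_j=k_j+1\}.$$
These are $n\binom{M+n-2}{n-1}$ faces of the unit cubical grid, each a cube of dimension $n-1$.

We claim that the ray through any $x\in\Delta$ meets their union exactly once. The argument is that of Jefferson's method of apportionment. List the numbers $m/x_i$, for $m=1,2,\dots$ and $x_i>0$, in increasing order with repetitions. If $rx\in F(k,j)$, then at most $M-1$ entries are smaller than $r$, and at least $M$ entries are at most $r$. So $r$ is the $M$th entry. Conversely, suppose that the $M$th entry $r$ belongs to the index $j$, and that $k_i$ of the preceding entries belong to the index $i$. Then $rx\in F(k,j)$. This proves the claim.

Give the grid points independent heights as in lemma 4. The resulting triangulations of the cubes agree on common faces. For some choice of heights, the total number of simplices is at most its expectation, and hence at most the number stated in (b).

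By the claim, $z\mapsto z/|z|$ carries this complex onto a triangulation of $\Delta$. We use it as a single branching. On $F(k,j)$ we have $z\ge k+e_j$ and $|z|\le L$. Thus $x\ge(k+e_j)/L$ on its image, and all successors are $M$-fine.

(c) First branch at the barycenter of $\Delta$. In each successor, branch at the barycenter of the largest face of $\Delta$ that it contains, and continue until that face is a vertex. This gives the $n!$ simplices defined by the orderings of $x_1,\dots,x_n$.

Project these simplices from the origin onto the $n$ cubes $\{z\in[0,1]^n: z_j=1\}$. They become *path simplices*: their vertices $v_0,\dots,v_{n-1}$ form an edge path of a cube that uses each of its directions once. A path simplex occupies the fraction $1/(n-1)!$ of its cube.

We refine a path simplex by the bisections of Maubach [7]. Put $v_{ab}=(v_a+v_b)/2$. Whenever a simplex retains the original vertices $v_a,\dots,v_b$ with $a<b$, bisect it at $v_{ab}$. Each of its two successors loses one of $v_a,v_b$.

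After $n-1$ rounds, the vertices of each simplex are the points $v_{ab}$ for a chain of intervals that shrinks from $[0,n-1]$ to a single index. Consecutive vertices differ by half an edge of the original path, and each edge is used once. These are path simplices of the cubes of half the side length. A cube divided into path simplices thus becomes $2^{n-1}$ cubes, each divided into $(n-1)!$ path simplices. Projected back to $\Delta$, every step is a radial branching.

A cube of side $2^{-l}$ in the hyperplane $z_j=1$ has lowest corner $2^{-l}k$, where $k$ is an integer vector with $k_j=2^l$. Refine it whenever $|k|<M$. For fixed $j$ the vector $k$ determines the cube, so fewer than $K$ cubes are refined and at most $2^{n-1}K$ remain. This gives the stated count. On a remaining cube, $x\ge k/(|k|+n-1)$ with $|k|\ge M$, so its simplices are $M$-fine. Q.E.D.

In (a), at most $K$ subprograms have to be solved, provided that a subsimplex reached along several paths is processed only once.

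## VI. SPECIAL CASES

**1. Several reversed constraints.**

Theorem 2 applies to each reversed constraint of a larger program separately, when one constraint is branched on at a time as in [5]. Let $\bar t$ satisfy all constraints except the one considered. At each branching on another constraint, retain only one successor whose region contains the corresponding terms at $\bar t$. What remains is a tree for the constraint considered. If the overall bound exceeds $g_0(\bar t)$, all pendant approximations of this tree exclude $p$.

**2. Reduction of the diameter.**

The diameter of $\Delta$ in the $\ell_1$ norm is 2. Suppose that every pendant node of a triangulating tree has diameter at most $2(1-\eta)$ in the coordinates $x$, where $0<\eta<1$. For such a node and any $\beta\in\Delta$,
$$\max_jb_j(\beta)\ge\sum_jx^1_jb_j(\beta)\ge\sum_k\beta_k\sum_j\min(x^1_j,x^k_j)\ge\eta .$$
Theorem 1 therefore applies with $q=\eta$. In particular, every bisection rule needs at least $n!/2^n$ pieces to halve the $\ell_1$ diameter. Theorem 3(a) with $M=n-1$ halves it with fewer than $4^n$ overlapping pieces.

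**3. Subsimplices that miss a facet.**

If every pendant node is disjoint from some facet of $\Delta$, then (1) holds with all $q_j=1$. A triangulating tree then has at least $\frac12n!(2/n)^{n/2}$ pendant nodes. For large $n$ this conclusion fails if successors are only required to have disjoint interiors.

**Theorem 4:** The simplex $\Delta$ is the union of at most $4^{n-1}$ subsimplices with disjoint relative interiors, each contained in one of the sets $\{x_j\ge1/n\}$.

**Proof:** Split $\{1,\dots,n\}$ into two parts whose sizes differ by at most one, and repeat until only singletons remain. For an index $j$, let
$$\{1,\dots,n\}=J_0\supset J_1\supset\dots\supset J_r=\{j\}$$
be the sets containing it. Put $R_i=J_{i-1}\setminus J_i$, and let $n_i$ and $d_i$ be the sizes of $J_i$ and $R_i$.

Let $P_j$ consist of the $x\in\Delta$ whose average over $J_i$ is at least their average over $R_i$, for $i=1,\dots,r$. These $n$ polytopes cover $\Delta$ and have disjoint relative interiors. On $P_j$ the average over $J_i$ is nondecreasing in $i$, so $x_j\ge1/n$.

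The projective map $z=x/x_j$ carries $P_j$ onto the polytope
$$z\ge0,\qquad z_j=1,\qquad\sum_{l\in R_i}z_l\le\frac{d_i}{n_i}\sum_{l\in J_i}z_l\quad(i=1,\dots,r).$$
The $i$th right-hand side is positive and depends only on the blocks $R_{i+1},\dots,R_r$. Dividing each block by its right-hand side gives a homeomorphism onto a product of simplices of dimensions $d_1,\dots,d_r$. It preserves the set of tight inequalities at every point. Hence $P_j$ has the face lattice of this product.

Such a polytope can be divided into $(d_1+\dots+d_r)!/\prod d_i!$ simplices. To see this, take a vertex and form the cones over the facets that miss it. There is one such facet for each $d_i>0$, and it has the same type with $d_i$ lowered by one. The count follows by induction from the recursion for multinomial coefficients.

Since $n_i-1\le(n_{i-1}-1)/2$, the number of simplices in $P_j$ is
$$\prod_{i=1}^r\binom{n_{i-1}-1}{d_i}\le\prod_{i=1}^r2^{\,n_{i-1}-2}\le4^{n-1}2^{-r}.$$
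The numbers $2^{-r}$ sum to 1 over the $n$ indices $j$. Q.E.D.

## VII. EXAMPLE

Let all $\varepsilon_j$ equal a number $\varepsilon_0<1/n$, take $u_j=t_j$, and consider

**Program (P):** minimize $t_0$ subject to
$$t_1+\dots+t_n\ge1,\qquad n\,t_j\,t_0^{-1}\le1,\qquad\varepsilon_0\le t_j\le1\quad(j=1,\dots,n),$$
and $n\varepsilon_0\le t_0\le n$. Its unique solution is $t_0=1$, $t_1=\dots=t_n=1/n$.

**Theorem 5:** Let $0<\rho<1$ and $\varepsilon_0\le(\rho/n)^2$. The least number of pendant nodes with which a bound greater than $\rho$ can be obtained for (P) satisfies the following estimates.

| Branching | At least | At most |
|---|---|---|
| overlapping | | $n$ |
| any subsimplices with disjoint interiors | | $4^{n-1}$ |
| triangulating | $\frac12\,n!\,n^{-n/2}$ | $\pi^{n-1}\sqrt{n!}$ |
| radial | $n!\,2^{-n}$ | $n!$ |

The lower estimates hold for all approximations. The upper estimates need only Passy's bounds and give the exact value 1. For given $n$ and $\rho$ and sufficiently small $\varepsilon_0$, the minimum for radial trees is exactly $n!$.

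**Proof:** Apply theorem 2 to the point $\bar t_0=\rho$, $\bar t_j=\rho/n$. Here
$$q=1-\frac{\log(n/\rho)}{\log(1/\varepsilon_0)}\ge\frac12,$$
which gives the lower estimates. For small $\varepsilon_0$ we have $n!\,q^n>n!-1$, so a radial tree needs at least $n!$ pendant nodes.

If $x_j\ge1/n$ on a subsimplex, then $u_j\ge1/n$ on it, and this bound forces $t_0\ge1$. Each of the following consists of such subsimplices:

- the overlapping branching at the barycenter;
- the subdivision of theorem 4;
- the triangulation of theorem 3(b) with $M=1$;
- the $n!$ simplices at the start of the proof of theorem 3(c).

This gives the upper estimates. Q.E.D.

With $n=30$ and $\varepsilon_0=10^{-4}$, the barycentric method of [5] with Passy's bounds reaches the optimal value after 31 subprograms. To raise the bound above $0.3$, a triangulating tree needs more than $9\cdot10^9$ pendant nodes, and a radial tree more than $2\cdot10^{23}$.

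The example also determines the worst case at a fixed tolerance $\delta$. Every subprogram of (P) has $t_0\ge t_1+\dots+t_n$. A tree that solves (P) to tolerance $\delta$ therefore has a bound greater than $\rho=(1-\delta)/2$. Moreover $n!\,n^{-n/2}\ge e^{-n/2}\sqrt{n!}$. By theorems 3 and 5, the number of pendant nodes needed in the worst case over all programs (R) and vectors $\varepsilon$ is $\sqrt{n!}$ for triangulating trees and $n!$ for radial trees. Both statements hold up to a factor $c^{\,n}$, where $c$ depends only on $\delta$.

## VIII. CONCLUSIONS

Replacing the overlapping subsimplices of [5] by repeated triangulation costs a factorial number of subprograms as soon as one point well above the initial lower bounds must be cut off. No choice of branching points avoids this, and neither does any strengthening of the approximations that keeps them convex in $\log u$. In contrast, overlapping branching reaches any fixed tolerance on (R) with a number of distinct subprograms that is only exponential in $n$, when Passy's bounds are used and the branching points lie on a grid.

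The lower bounds do not cover procedures that shrink subsimplices by range reduction. Nor do they cover regions that are not simplices in the terms of the constraint, such as those obtained by first rewriting it as a system of two-term constraints.

For arbitrary subdivisions into simplices with disjoint interiors, we have proved no comparable lower bound, and theorem 4 rules out a factorial one for (P). We leave open whether such subdivisions need exponentially many simplices for (P), and whether exponentially many suffice for every program at a fixed tolerance.
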